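# A short convergence proof for Prox2-SAGA

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study Prox2-SAGA, the variance reducing Douglas-Rachford method of Liu, Xu, Shen and Ling for minimizing an average of smooth convex losses plus a convex regularizer. We give a short, self-contained proof of its linear convergence theorem for strongly convex losses. One identity between three vectors replaces the Moreau envelopes, conjugate functions and reflected proximal operators of the original analysis. The new proof allows a larger range of step sizes and gives a better contraction factor and constant. The $\mathcal O(1/k)$ theorem for non-strongly convex losses follows from the same identity. The original paper also asserts an accelerated rate in a remark. In a separate section we show that this assertion is false, and that no other constant step size rule repairs it.

**Keywords** Variance reduction · Douglas-Rachford splitting · Proximal operator · Linear convergence

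## 1 Introduction

Regularized empirical risk minimization is the problem

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x)+h(x), \tag{1}$$

where the $f_i$ are convex losses and the convex regularizer $h$ need not be differentiable.

SAGA (Defazio et al. 2014) solves (1) by sampling one gradient per iteration and correcting it with a table of past gradients. For $h=0$, Point-SAGA (Defazio 2016) uses the proximal operator of the sampled loss instead. Liu et al. (2019) extended Point-SAGA to general $h$ by means of a Douglas-Rachford step, and called the method Prox2-SAGA. Their main theorem, Theorem 2 of that paper, gives linear convergence when the losses are $\mu$-strongly convex and $L$-smooth.

This paper simplifies that analysis. Its contributions are as follows.

- We prove the linear convergence theorem from one elementary lemma, with a larger step size range and better constants (Theorem 2 and Corollary 1). The whole argument is in Section 6.
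- We deduce the $\mathcal O(1/k)$ theorem of Liu et al. from the same lemma, with the same step sizes and constant (Theorem 1).
- We show that the accelerated complexity asserted in Remark 1 of Liu et al. does not hold (Proposition 1). This explains why we do not reprove it. The convergence proofs do not depend on this part.

## 2 Definitions and assumptions

### 2.1 Definitions

Let $\varphi$ be a proper closed convex function with subdifferential $\partial\varphi$, and let $\gamma>0$. We write $\mathrm{prox}_\varphi^\gamma(u)$ for the minimizer of $\varphi(\cdot)+\frac1{2\gamma}\|\cdot-u\|^2$. The convergence proofs use only its optimality condition,

$$w=\mathrm{prox}_\varphi^\gamma(u)\iff u-w\in\gamma\,\partial\varphi(w). \tag{2}$$

### 2.2 Assumptions

Throughout, $h$ is proper, closed and convex, and (1) has a minimizer $x^*$. Each $f_i$ is differentiable and satisfies

$$\frac\mu2\|x-y\|^2\le f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\le\frac L2\|x-y\|^2 \tag{3}$$

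for all $x,y$, where $L>0$ and $0\le\mu\le L$. The strongly convex case is $\mu>0$.

## 3 Related work

### 3.1 Analyses of Point-SAGA and Prox2-SAGA

Defazio (2016) analyzed Point-SAGA through cocoercivity of proximal operators and the Moreau decomposition. Liu et al. (2019) added properties of the Moreau envelope and nonexpansiveness of the reflection $2\,\mathrm{prox}-I$. To our knowledge, theirs is the only previous proof for Prox2-SAGA with general $h$. We keep the form of their Lyapunov function, which goes back to Hofmann et al. (2015) and Defazio (2016).

The closest work in method is that of Condat and Richtárik (2024), who simplified the analysis for $h=0$. They expand the squared norm of the optimality condition (2) and apply convexity inequalities directly to the loss. We borrow this idea, along with the usual variance and table computations. What we add is a way to carry the subgradient of $h$ through the expansion.

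### 3.2 Other splitting and variance reducing methods

The analysis of deterministic Douglas-Rachford splitting through monotonicity inequalities goes back to Lions and Mercier (1979). Giselsson and Boyd (2017) obtained tight linear rates. Traoré et al. (2024) gave a unified treatment of variance reducing proximal point methods without a non-smooth regularizer. Mishchenko and Richtárik (2019) and Condat et al. (2025) allow a regularizer, but study a different iteration (see Section 5). The recent short proofs of Zhu et al. (2026) and Fareed and Lodhi (2026) concern methods with explicit gradient steps.

## 4 Algorithm

We restate the method of Liu et al., giving the name $w^k$ to the output of the sampled proximal operator. Their analysis takes $x^k=\mathrm{prox}_h^\gamma(y^k)$ at every step, so we include this relation in the initialization.

**Algorithm 1** (Prox2-SAGA). Choose $\gamma>0$ and arbitrary $y^0,g_1^0,\dots,g_n^0\in\mathbb R^d$, and set $x^0=\mathrm{prox}_h^\gamma(y^0)$. For $k=0,1,\dots$, draw $j=j_k$ uniformly from $\{1,\dots,n\}$, independently of the past, and set

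$$\begin{aligned}
z^k&=x^k+\gamma\Big(g_j^k-\frac1n\sum_{i=1}^n g_i^k\Big), & w^k&=\mathrm{prox}_{f_j}^\gamma(z^k+x^k-y^k),\\
g_j^{k+1}&=\frac1\gamma\,(z^k+x^k-y^k-w^k), & g_i^{k+1}&=g_i^k\quad(i\ne j),\\
y^{k+1}&=z^k-\gamma g_j^{k+1}, & x^{k+1}&=\mathrm{prox}_h^\gamma(y^{k+1}).
\end{aligned}$$

By (2) and substitution,

$$g_j^{k+1}=\nabla f_j(w^k),\qquad y^k-x^k\in\gamma\,\partial h(x^k),\qquad y^{k+1}=w^k+y^k-x^k. \tag{4}$$

## 5 Connection with other methods

As Liu et al. observed, Algorithm 1 is Douglas-Rachford splitting when $n=1$ and Point-SAGA when $h=0$. In the latter case the vector $v$ below vanishes, and our key identity reduces to the expansion used by Condat and Richtárik (2024).

The stochastic decoupling method of Mishchenko and Richtárik (2019) also calls the proximal operators of $f_j$ and $h$. In our notation it applies the former at $x^k+\gamma g_j^k$, whereas Algorithm 1 subtracts the residual $y^k-x^k+\frac\gamma n\sum_i g_i^k$ from this point. The two methods behave differently. Under (3) with $\mu>0$, the decoupling method converges linearly for every $\gamma>0$ (Condat et al. 2025, Theorem 3.1), while Prox2-SAGA can diverge (Lemma 2).

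## 6 Theory

### 6.1 Preliminaries

We need three textbook inequalities (see, e.g., Nesterov 2013). For all $x,y$,

$$\langle s-s',x-y\rangle\ge0\qquad\text{if } s\in\partial h(x),\ s'\in\partial h(y), \tag{5}$$

$$\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle\ge\max\Big\{\mu\|x-y\|^2,\ \frac1L\|\nabla f_i(x)-\nabla f_i(y)\|^2\Big\}. \tag{6}$$

Each comes from adding an inequality to its copy with $x$ and $y$ exchanged. For (5), this is the subgradient inequality. For the first bound in (6), it is the left half of (3). For the second, let $\varphi(x)$ be the middle expression of (3) and use $0\le\varphi(x-\nabla\varphi(x)/L)\le\varphi(x)-\|\nabla\varphi(x)\|^2/(2L)$.

Put $g_i^*=\nabla f_i(x^*)$ and $y^*=x^*-\frac\gamma n\sum_i g_i^*$. Optimality of $x^*$ means that $y^*-x^*\in\gamma\,\partial h(x^*)$. Define

$$e_i^k=\gamma(g_i^k-g_i^*),\qquad \bar e^k=\frac1n\sum_{i=1}^n e_i^k,\qquad S^k=\sum_{i=1}^n\|e_i^k\|^2,\qquad Y^k=\|y^k-y^*\|^2 .$$

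At iteration $k$ we follow the errors in the proximal point, in the new gradient and in the subgradient of $h$:

$$p=w^k-x^*,\qquad q=e_j^{k+1},\qquad v=(y^k-x^k)-(y^*-x^*).$$

The relations $y^{k+1}=w^k+y^k-x^k$ and $y^{k+1}+\gamma g_j^{k+1}=z^k$ become

$$p+v=y^{k+1}-y^*,\qquad p+q+v=(x^k-x^*)+(e_j^k-\bar e^k). \tag{7}$$

By (4) and (5), $\langle x^k-x^*,v\rangle\ge0$. Since $(x^k-x^*)+v=y^k-y^*$, it follows that

$$\|x^k-x^*\|^2+\|v\|^2\le Y^k. \tag{8}$$

By (4) and (6),

$$\langle p,q\rangle\ge\mu\gamma\|p\|^2,\qquad \langle p,q\rangle\ge\frac1{L\gamma}\|q\|^2. \tag{9}$$

Let $\mathbb E_k$ denote expectation over $j_k$ given the past. One iteration replaces $e_j^k$ by $q$ in the table, so

$$\mathbb E_kS^{k+1}=\Big(1-\frac1n\Big)S^k+\mathbb E_k\|q\|^2. \tag{10}$$

### 6.2 Main results

**Lemma 1** (One iteration) *For every $\gamma>0$ and $k\ge0$,*

$$\mathbb E_k\big[\,Y^{k+1}+\|q+v\|^2+2\langle p,q\rangle\,\big]\le Y^k+\frac1nS^k .$$

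*Proof* Any three vectors satisfy

$$\|p+v\|^2+\|q+v\|^2+2\langle p,q\rangle=\|p+q+v\|^2+\|v\|^2,$$

as one sees by expanding. (This is a form of the classical identity of Fréchet and Hlawka.) By (7), the first term on the left is $Y^{k+1}$. The vectors $x^k$ and $v$ do not depend on $j$, and $e_j^k-\bar e^k$ has mean zero and second moment $S^k/n-\|\bar e^k\|^2$. By (7) again, the right side has expectation at most $\|x^k-x^*\|^2+S^k/n+\|v\|^2$. Now apply (8). □

**Theorem 1** (Non-strongly convex case) *If $\gamma\le1/L$, then for every $k\ge1$,*

$$\mathbb E\Big\|\frac1k\sum_{t=0}^{k-1}\big(g_{j_t}^{t+1}-g_{j_t}^*\big)\Big\|^2\le\frac1k\Big(\sum_{i=1}^n\|g_i^0-g_i^*\|^2+\frac1{\gamma^2}\|y^0-y^*\|^2\Big).$$

This is Theorem 1 of Liu et al. They write the average as $\bar g_j^k-g_j^*$. We display the sampled index of each term, as it arises when their inequality (38) is summed.

*Proof* By (9), $\langle p,q\rangle\ge\|q\|^2$. Adding (10) to Lemma 1 therefore gives

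$$\mathbb E_k\big[Y^{k+1}+S^{k+1}+\|q\|^2\big]\le Y^k+S^k .$$

Hence $\sum_{t<k}\mathbb E\|e_{j_t}^{t+1}\|^2\le Y^0+S^0$. Divide by $k\gamma^2$ and use convexity of $\|\cdot\|^2$. □

**Theorem 2** (Strongly convex case) *If $\mu>0$ and $\gamma\le\min\{\frac1{\mu n},\frac1{3L}\}$, then for every $k\ge0$,*

$$\mathbb E\|x^k-x^*\|^2\le\Big(1+\frac{\mu\gamma}2\Big)^{-k}\Big(\|y^0-y^*\|^2+\frac2{2-n\mu\gamma}\sum_{i=1}^n\|\gamma(g_i^0-g_i^*)\|^2\Big).$$

*Proof* Let $m=\mu\gamma\le1/n$. By (9), $\langle p,q\rangle$ is at least $m\|p\|^2$ and at least $3\|q\|^2$. The latter bound gives $\|p-q\|\le\|p\|$, so

$$\frac m2Y^{k+1}=\frac m2\|(p-q)+(q+v)\|^2\le m\|p\|^2+m\|q+v\|^2\le\langle p,q\rangle+\|q+v\|^2 .$$

Adding $3\|q\|^2\le\langle p,q\rangle$ and using Lemma 1, we get

$$\mathbb E_k\Big[\Big(1+\frac m2\Big)Y^{k+1}+3\|q\|^2\Big]\le Y^k+\frac1nS^k. \tag{11}$$

Set $T^k=Y^k+cS^k$ with $c=2/(2-nm)\in[1,2]$. Then $(1+\frac m2)c\le3$ and $(\frac1n-\frac m2)c=\frac1n$, so (10) and (11) give

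$$\Big(1+\frac m2\Big)\mathbb E_kT^{k+1}\le Y^k+\frac1nS^k+\Big(1+\frac m2-\frac1n\Big)cS^k=T^k .$$

Iterate this inequality, and note that $\|x^k-x^*\|^2\le T^k$ by (8). □

**Corollary 1** (Theorem 2 of Liu et al.) *If $\mu>0$ and $\gamma=\min\big\{\frac1{\mu n},\frac{\sqrt{9L^2+3\mu L}-3L}{2\mu L}\big\}$, then for every $k\ge0$,*

$$\mathbb E\|x^k-x^*\|^2\le\Big(1-\frac{\mu\gamma}{2\mu\gamma+2}\Big)^k\,\frac{\mu\gamma+2}{2-n\mu\gamma}\,\Big(\sum_{i=1}^n\|\gamma(g_i^0-g_i^*)\|^2+\|y^0-y^*\|^2\Big).$$

*Proof* Since $\sqrt{9L^2+3\mu L}\le3L+\mu/2$, we have $\gamma\le1/(4L)$, and Theorem 2 applies. Moreover $(1+\frac m2)^{-1}=1-\frac m{m+2}\le1-\frac m{2m+2}$ and $1\le c\le\frac{m+2}{2-nm}$. □

**Remark 1** Formula (39) of Liu et al. prints the numerator as $\mu\gamma-2$, which would make the bound negative. The constant chosen in their (42) shows that $\mu\gamma+2$ is intended.

**Remark 2** With its largest step size, Theorem 2 gives $\mathbb E\|x^k-x^*\|^2\le\epsilon$ after $\mathcal O((n+L/\mu)\log(1/\epsilon))$ iterations.

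## 7 Counterexamples to acceleration

The convergence proofs are now complete. This section concerns Remark 1 of Liu et al., which asserts without proof that another step size gives the complexity $\mathcal O((n+\sqrt{nL/\mu})\log(1/\epsilon))$. For fixed $n$, that would be a contraction factor of $1-\Omega(\sqrt{\mu/L})$.

### 7.1 A scalar example

Take $d=1$ and $f_i(x)=h(x)=\nu x^2/2$ with $\nu\in\{\mu,L\}$, and put $t=\gamma\nu$. Both proximal operators divide by $1+t$. Since $\mathbb E_kz^k=x^k$, (4) gives $\mathbb E_kx^{k+1}=\big(1-2t/(1+t)^2\big)x^k$. By Jensen's inequality, for $x^0\ne0$ and any initial table,

$$\limsup_{k\to\infty}\big(\mathbb E|x^k|^2\big)^{1/k}\ge1-4\min\{t,1/t\}. \tag{12}$$

For $n>2$ and $L/\mu\ge n$, the step size in that remark equals $1/(\mu n)$. With $\nu=L$, the right side of (12) is then $1-4n\mu/L$, which refutes the remark as stated.

### 7.2 Divergence at intermediate step sizes

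The bound (12) leaves open step sizes such as $1/\sqrt{n\mu L}$, for which Point-SAGA is accelerated. The next example excludes them.

Let $n=100$ and $d=51$. Let $s_1,\dots,s_{100}$ be the standard basis vectors of $\mathbb R^{50}$ multiplied by $\pm\frac1{10}$. Then $\sum_is_i=0$ and $\frac1n\sum_is_is_i^T=\alpha I$ with $\alpha=1/5000$. Using the unit vectors $a_i=(s_i,\sqrt{0.99})$, define

$$f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\langle a_i,x\rangle^2,\qquad h(x)=\frac L2x_{51}^2 .$$

These losses satisfy (3), and $x^*=0$. Fix a unit vector $\omega\in\mathbb R^{50}$, and start from $x^0=y^0=(\omega,0)/(L\gamma)$ and $g_i^0=\nabla f_i(x^0)$.

**Lemma 2** (Divergence) *There is an absolute constant $\delta>0$ such that, if $\mu\gamma\le\delta$ and $1/(L\gamma)\le\delta$, this example has $\limsup_k(\mathbb E\|x^k\|^2)^{1/k}>1$.*

*Proof* Put $\tau=(\tau_1,\tau_2)=(\mu\gamma,1/(L\gamma))$. The iteration is linear in the state $(y^k,e_1^k,\dots,e_n^k)$, and is determined by

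$$\mathrm{prox}_{f_i}^\gamma=\frac{I-a_ia_i^T}{1+\tau_1}+\frac{\tau_2\,a_ia_i^T}{1+\tau_2},\qquad \mathrm{prox}_h^\gamma=\mathrm{diag}\Big(1,\dots,1,\frac{\tau_2}{1+\tau_2}\Big),$$

$$y^0=\tau_2(\omega,0),\qquad e_i^0=\big(\tau_1\tau_2I+(1-\tau_1\tau_2)a_ia_i^T\big)(\omega,0).$$

These formulas extend continuously to $\tau=0$. We prove growth there and then perturb.

*Step 1: the recursion at $\tau=0$.* Each $e_i^k$ is a multiple of $a_i$, and the last coordinate of $x^k$ is zero. With $\xi_k=\langle a_j,2x^k-y^k-\bar e^k\rangle$, Algorithm 1 reads

$$e_j^{k+1}=e_j^k+\xi_ka_j,\qquad y^{k+1}=x^k-\bar e^k-\xi_ka_j .$$

Thus the last coordinate of $y^k+\bar e^k$ is $-0.99^{3/2}\xi_{k-1}$, where $\xi_{-1}=0$. Let $X^k$ and $G^k$ consist of the first 50 coordinates of $x^k$ and $\bar e^k$, and put $r^k=X^k-G^k$ and $b=0.99^2$. Then $X^0=0$, $G^0=\alpha\omega$, and

$$\xi_k=\langle s_j,r^k\rangle+b\,\xi_{k-1},\qquad X^{k+1}=r^k-\xi_ks_j,\qquad G^{k+1}=G^k+\frac1n\xi_ks_j .$$

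In particular $\mathbb E_k[\xi_ks_j]=\alpha r^k$. Writing $D_k=\mathbb E\,\xi_k^2$, we have

$$D_k=\alpha\,\mathbb E\|r^k\|^2+b^2D_{k-1},\qquad \mathbb E\|X^{k+1}\|^2=(1-2\alpha)\,\mathbb E\|r^k\|^2+\frac{D_k}{100}. \tag{13}$$

*Step 2: growth at $\tau=0$.* Let $V^k=\langle X^k,r^k\rangle+\lambda\|G^k\|^2$ with $\lambda=n(\frac1\alpha-\frac12)$. Expanding gives

$$V^{k+1}-V^k=-2\langle r^k,G^k\rangle+\Big\langle\xi_ks_j,\ \frac2\alpha G^k-\Big(2+\frac1n\Big)r^k\Big\rangle+\Big(1+\frac1n+\frac\lambda{n^2}\Big)\frac{\xi_k^2}{100}.$$

The terms containing $G^k$ cancel in expectation, and $1+1/n+\lambda/n^2>50$. Hence

$$\mathbb EV^{k+1}\ge\mathbb EV^k-3\alpha\,\mathbb E\|r^k\|^2+\tfrac12D_k .$$

By (13), the quantity $W_k=\mathbb EV^k+3b^2D_{k-1}$ therefore satisfies

$$W_{k+1}\ge W_k+\big(3b^2-\tfrac52\big)D_k\ge W_k+\tfrac13D_k,\qquad W_0=\lambda\alpha^2>0 .$$

By (13) at $k$ and $k-1$, and because $X^0=0$, each of $\mathbb E\|r^k\|^2$, $D_{k-1}$ and $\mathbb E\|X^k\|^2$ is at most a constant times $D_k$. Since $G^k=X^k-r^k$, we get $W_k\le KD_k$ for an absolute constant $K>0$. Thus $KD_k\ge W_k\ge(1+\frac1{3K})^kW_0$, and $\mathbb E\|x^{k+1}\|^2\ge D_k/100$ grows exponentially.

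*Step 3: small $\tau$.* The second moment matrix of the state evolves by a linear map $M_\tau$ from an initial value $\Sigma_\tau$. Hence $u_k(\tau):=\mathbb E\|x^k\|^2=\ell_\tau(M_\tau^k\Sigma_\tau)$ for a linear functional $\ell_\tau$, and $M_\tau,\Sigma_\tau,\ell_\tau$ are continuous in $\tau$. For small complex $\zeta$,

$$\sum_{k\ge0}u_k(\tau)\zeta^k=\ell_\tau\big((I-\zeta M_\tau)^{-1}\Sigma_\tau\big). \tag{14}$$

By Step 2, the series has radius of convergence $\rho<1$ at $\tau=0$. Choose $R\in(\rho,1)$ such that $I-\zeta M_0$ is invertible on the circle $|\zeta|=R$. For all small $\tau$, the right side of (14) is bounded on this circle by one constant $B$. If the series converged in the open unit disc for such a $\tau$, Cauchy's estimate would give $u_k(\tau)\le BR^{-k}$ for every $k$. But $u_k(0)>BR^{-k}$ for some $k$, since $\rho<R$, and this strict inequality persists for small $\tau$. So the radius of convergence is less than $1$ for all sufficiently small $\tau$. □

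**Proposition 1** (No constant step size accelerates) *Let $n=100$. There is an absolute constant $C$ with the following property. For all $0<\mu\le L$ and $\gamma>0$, there are a convex quadratic instance of (1) satisfying (3) and a starting point, with $g_i^0=\nabla f_i(x^0)$, for which*

$$\limsup_{k\to\infty}\big(\mathbb E\|x^k-x^*\|^2\big)^{1/k}\ge1-C\mu/L .$$

*Proof* Take $C=4/\delta$. If $\mu\gamma>\delta$, use (12) with $\nu=L$, where $1/t<\mu/(\delta L)$. If $1/(L\gamma)>\delta$, use (12) with $\nu=\mu$, where $t<\mu/(\delta L)$. Otherwise apply Lemma 2. □

This is a worst-case statement about step sizes chosen from $n$, $\mu$ and $L$. It is compatible with the acceleration of Point-SAGA and with the speedups that Liu et al. observed on particular datasets.

## 8 Conclusion

Both convergence theorems for Prox2-SAGA follow from one quadratic identity and the basic inequalities of convexity. The identity retains the square $\|q+v\|^2$, and this term turns strong convexity at the proximal point $w^k$ into contraction of the Douglas-Rachford variable $y^{k+1}$. The resulting complexity is $\mathcal O((n+L/\mu)\log(1/\epsilon))$. For general regularizers, no constant step size chosen from $n$, $\mu$ and $L$ improves its linear dependence on $L/\mu$.
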